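\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fct}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathfrak{S}_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Gal}{Gal}

\title{Almost Every Continuous-Time Riccati Equation\\ Can Be Heard from Its Perron Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Lin attach to a continuous-time algebraic Riccati equation a homogeneous positive system with a scalar parameter $\alpha$, and solve the equation at a zero of its Perron eigenvalue $\lambda(\alpha)$. We ask how much of the equation is recorded in the function $\lambda$. For $n$ states, $m\le n$ inputs, $p\le n$ outputs, and data outside a proper algebraic set, the answer is all of it. Among controllable and observable problems with at most $n$ states, the restriction of $\lambda$ to any open interval determines the three coefficient matrices up to an orthogonal change of coordinates. Equivalently, such a regulator problem is determined by its optimal cost as a function of the discount rate. Among problems of the same size, $d+1$ exact values at generic points suffice and $d-1$ generically do not, where $d$ is the number of free parameters. For Lyapunov equations with $n\ge2$, the Perron eigenvalue almost never determines the equation.
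\end{abstract}

\section{Introduction}

Lyapunov and algebraic Riccati equations convert the data of a linear system into a quadratic cost \cite{LR,Willems}. Recently, Wu and Lin \cite{WL} placed both equations within Perron--Frobenius theory. To the Riccati equation
\[
A^\top P+PA-PGP+Q=0,\qquad G=BB^\top,\quad Q=C^\top C,
\]
where the input weight has been absorbed into $B$, they attach the homogeneous system
\begin{equation}\label{eq:flow}
\dot X=F_\alpha(X):=\alpha(A^\top X+XA)-\frac{XGX}{\tr X}+\alpha^2\tr(X)\,Q .
\end{equation}
For each $\alpha>0$ the map $F_\alpha$ has a positive definite eigenvector, with an eigenvalue $\lambda(\alpha)$. We call the function $\lambda$ the \emph{Perron curve}. The argument of \cite{WL} needs only that this curve crosses zero.

In the spirit of Kac's question about drums \cite{Kac}, we ask the converse: \emph{can one hear the equation from its Perron curve?} The question has a direct meaning in control. Knowing the Perron curve is the same as knowing the optimal discounted cost
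\begin{equation}\label{eq:cost}
J(\mu)=\min\ \mathbb{E}\int_0^\infty e^{-\mu t}\big(|Cx|^2+|u|^2\big)\,dt,
\qquad \dot x=Ax+Bu,\quad \mathbb{E}\,x(0)x(0)^\top=I,
\end{equation}
as a function of $\mu$. We are therefore asking whether this one scalar function reveals the dynamics, the actuators and the state weight.

The closest earlier results belong to inverse optimal control, and they observe much more. Kalman \cite{Kalman} and later authors such as Zhang, Umenberger and Hu \cite{ZUH} seek the cost, given the dynamics and the optimal feedback or trajectories. Cao, Cohen and Szpruch \cite{CCS} resolve the ambiguity in the reward by observing policies at two discount rates. Yu and Ni \cite{YN} recover unknown dynamics as well, from optimal closed-loop behavior on a finite horizon. In our problem all three matrices are unknown, and no state, input or gain is observed. We know of no earlier identifiability theorem for the data \eqref{eq:cost}.

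We find that the two equations, which \cite{WL} treats in parallel, give opposite answers. For a Lyapunov equation $J$ is rational, and it records only certain products of the unknowns. For a generic Riccati equation $J$ is algebraic of degree $2^n$, and its analytic continuation passes through the traces of the other symmetric solutions. The branch points then reveal the spectrum of the Hamiltonian matrix, and the poles reveal its eigenvectors.

The paper makes two contributions, both in continuous time.
\begin{enumerate}
\item For all $1\le m,p\le n$, every Riccati equation outside a proper algebraic set is determined by its Perron curve, up to orthogonal coordinates, among controllable and observable problems with at most $n$ states (Theorem~\ref{thm:main}). For Lyapunov equations with $n\ge2$ the same statement fails almost everywhere (Proposition~\ref{prop:lyap}).
\item For a generic problem of known size, we determine to within one how many exact values of the curve are needed (Corollary~\ref{cor:samples}).
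\end{enumerate}

Several tools are borrowed. The description of Riccati solutions by invariant subspaces is classical \cite{Willems,LR}. Recovering a matrix family from a spectral curve and the poles of its eigenvectors is an idea from integrable systems \cite{vMM}; here both must first be extracted from a trace. Recovering a symmetric matrix from its principal minors goes back to \cite{ES}, and the count of samples follows Sontag \cite{Sontag}.

Section~\ref{sec:prelim} relates the Perron curve to $J$. Section~\ref{sec:lyap} treats Lyapunov equations and Section~\ref{sec:ric} treats Riccati equations. The Appendix shows that our hypotheses are generic.

\medskip
\noindent{\it Notations:} The symbol $\top$ denotes transposition without conjugation, also over $\C$, and $\col$ stacks blocks vertically. For $S\subseteq[n]=\{1,\dots,n\}$, the matrix $Z_S$ consists of the columns of $Z$ indexed by $S$, and $\Gamma_{SS}$ is a principal submatrix of $\Gamma$. The graph of $P$ is the range of $\col(I,P)$. A subspace of $\C^{2n}$ is Lagrangian if it has dimension $n$ and $\eta^\top u'=u^\top\eta'$ for all its elements $\col(u,\eta)$, $\col(u',\eta')$. A matrix is stable if its eigenvalues have negative real parts. Objects belonging to a second problem carry a hat.

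\section{Preliminaries on Perron Curves}\label{sec:prelim}

A \emph{problem} of size $(n,m,p)$ is a triple $\theta=(A,B,C)\in\R^{n\times n}\times\R^{n\times m}\times\R^{p\times n}$. It is \emph{admissible} if $(A,B)$ is controllable and $(A,C)$ is observable. The following is the standard existence theorem, applied to $A-\frac\mu2I$.

\begin{fct}[\cite{LR}]\label{fact:are}
Let $\theta$ be admissible and $\mu\in\R$. The equation
\begin{equation}\label{eq:are}
A^\top P+PA-PGP+Q=\mu P
\end{equation}
has exactly one positive semi-definite solution $P(\mu)$. It is positive definite, and it is the only real symmetric solution for which $A-GP-\frac\mu2I$ is stable. The cost \eqref{eq:cost} equals $J(\mu)=\tr P(\mu)$.
\end{fct}

We write $A_c=A-GP(\mu)$ throughout.

\begin{lemma}\label{lem:curve}
Let $\theta$ be admissible. Then $J$ is a decreasing analytic bijection from $\R$ onto $(0,\infty)$. For each $\alpha>0$, the equation $F_\alpha(X)=\lambda X$ has exactly one solution $(X,\lambda)$ with $X\succeq0$ and $\tr X=1$, and
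\[
\lambda(\alpha)=\alpha\,J^{-1}(1/\alpha).
\]
\end{lemma}

\begin{proof}
Since $A_c-\frac\mu2I$ is stable, the implicit function theorem shows that $P$ is analytic. Its derivative solves $(A_c-\frac\mu2I)^\top P'+P'(A_c-\frac\mu2I)=P$, so $P'\prec0$. The input $u=0$ shows that $J\to0$ as $\mu\to+\infty$. Stability gives $\tr(GP)>\tr A-n\mu/2$, so $J\to\infty$ as $\mu\to-\infty$. Finally, the substitution $P=X/(\alpha\tr X)$ turns $F_\alpha(X)=\lambda X$ into \eqref{eq:are} with $\mu=\lambda/\alpha$ and $\tr P=1/\alpha$.
\end{proof}

In particular, two Perron curves agree on an open interval if and only if $\hat J=J$ on $\R$.

\begin{definition}[Audible problems]
Two problems are \emph{equivalent} if they have the same number of states and
\[
(\hat A,\hat G,\hat Q)=(VAV^\top,VGV^\top,VQV^\top)
\]
for a real orthogonal matrix $V$. An admissible problem with $n$ states is \emph{audible} if it is equivalent to every admissible problem that has at most $n$ states, any numbers of inputs and outputs, and the same Perron curve on some open interval.
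\end{definition}

\begin{remark}
Equivalent problems have the same curve. A bound on the number of states is necessary, because the direct sum of two copies of $(A,\sqrt2B,C/\sqrt2)$ has the same $J$ as $(A,B,C)$. Some admissible problems must also be excluded. If $A^\top=-A$ and $G=Q=I$, then $P(\mu)$ is a multiple of $I$ that does not depend on $A$.
\end{remark}

We use freely the elementary theory of algebraic functions and compact Riemann surfaces \cite{Forster}, and that of semialgebraic sets \cite{BCR}.

\section{Lyapunov equations}\label{sec:lyap}

For an observable pair $(A,C)$, the system considered in \cite{WL} is $\dot X=A^\top X+XA+\alpha\tr(X)Q$. Let $a_1,\dots,a_n$ be the eigenvalues of $A$, and let $J(\mu)$ be the trace of the solution of \eqref{eq:are} with $G=0$. The substitution in Lemma~\ref{lem:curve} shows that the Perron eigenvalue is the unique $\lambda>2\max_i\operatorname{Re}a_i$ with $J(\lambda)=1/\alpha$. This number is the smoothed spectral abscissa of \cite{VVMVD}.

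\begin{proposition}\label{prop:lyap}
Let $n\ge2$. Suppose that $A$ has distinct eigenvalues and that its eigenvectors satisfy $u_i^\top Qu_j\ne0$ for all $i,j$. Then uncountably many pairwise inequivalent observable pairs, with $n$ states and $n$ outputs, have the same Perron curve as $(A,C)$.
\end{proposition}

\begin{proof}
Choose $U=[u_1\ \cdots\ u_n]$ so that conjugation permutes its columns. For a symmetric matrix $W$, the solution of \eqref{eq:are} with $G=0$ satisfies
\begin{equation}\label{eq:residues}
\tr(WP)=\sum_{i,j}\frac{(U^\top QU)_{ij}\,(U^{-1}WU^{-\top})_{ij}}{\mu-a_i-a_j}.
\end{equation}
Take any real $Q_1\succ0$ close to $Q$. Define $W_1$ by requiring that $(Q_1,W_1)$ and $(Q,I)$ give the same numerators in \eqref{eq:residues}. Then $W_1$ is real, symmetric and close to $I$. With $T=W_1^{1/2}$, the observable pair $(T^{-1}AT,\,Q_1^{1/2}T)$ has the same eigenvalues and the same $J$ as $(A,C)$, hence the same Perron curve.

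If $Q_1$ and $Q_2$ give equivalent pairs, then $Q_2=N^\top Q_1N$ for a real $N$ commuting with $A$. These matrices $N$ form a space of dimension $n<n(n+1)/2$. Each equivalence class therefore arises from a null set of matrices $Q_1$, and uncountably many classes occur.
\end{proof}

The assumptions hold for almost every $(A,C)$, by the argument given for \textbf{H2} in the Appendix. The obstruction is that \eqref{eq:residues} shows only products of unknowns. The quadratic term of the Riccati equation will separate the factors.

\section{Algebraic Riccati equations}\label{sec:ric}

This section proves the main result.

\begin{theorem}\label{thm:main}
Let $1\le m,p\le n$. Every problem of size $(n,m,p)$ outside a proper algebraic set is audible. More precisely, every admissible problem that satisfies \textup{\textbf{H1}--\textbf{H4}} below is audible.
\end{theorem}

\subsection{The branches of the optimal cost}

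Let $\theta$ be admissible. Dividing \eqref{eq:are} by $\mu$ and applying the implicit function theorem gives a symmetric solution that is holomorphic at $\mu=\infty$ and vanishes there. For large real $\mu$ it is real and stabilizing, so it equals $P(\mu)$. We regard $P$ and $J$ as germs at infinity, and work in the algebraically closed field of convergent Puiseux series in $1/\mu$.

Equation \eqref{eq:are} gives
\begin{equation}\label{eq:H}
H(\mu):=\begin{bmatrix}A&-G\\-Q&\mu I-A^\top\end{bmatrix}
=L\begin{bmatrix}A_c&-G\\0&\mu I-A_c^\top\end{bmatrix}L^{-1},
\qquad L=\begin{bmatrix}I&0\\P&I\end{bmatrix}.
\end{equation}
The eigenvalues of $H$ are thus the eigenvalues $x_i$ of $A_c$ and the numbers $y_i=\mu-x_i$. As $\mu\to\infty$, the $x_i$ tend to the eigenvalues $a_i$ of $A$. Define polynomials $h$ and $D$ by
\[
\det\big((\tfrac\mu2+s)I-H(\mu)\big)=h(\mu,s^2),\qquad
D(\mu)=h(\mu,0)\,\operatorname{disc}_\zeta h(\mu,\zeta).
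\]
The polynomial $h$ is monic in $\zeta$. Its roots $\zeta_i=(\frac\mu2-x_i)^2$ satisfy
\begin{equation}\label{eq:zeta}
\zeta_i-\zeta_j=(x_j-x_i)(\mu-x_i-x_j).
\end{equation}
Hence $\deg D\le n(n+1)$, with equality exactly when the $a_i$ are distinct. Our first hypothesis is:
\begin{enumerate}
\item[\textbf{H1}] $D$ has degree $n(n+1)$ and only simple zeros.
\end{enumerate}

Let $K=\C(\mu)$ and $E=K(x_1,\dots,x_n)$. Then $E$ is the splitting field of the characteristic polynomial of $H$. It is obtained by splitting $h$ and adjoining the $n$ square roots $\sqrt{\zeta_i}$. Therefore
\begin{equation}\label{eq:degree}
[E:K]\le2^nn!,\qquad\text{and equality implies }D\not\equiv0 .
\end{equation}
No $x_i$ equals any $y_j$, so by \eqref{eq:H} the graph of $P$ is the kernel of $\prod_i(H-x_iI)$. Consequently $P$ has entries in $E$, and it is fixed by every element of $\Gal(E/K)$ that permutes the $x_i$. Let $\mathcal X$ be the compact Riemann surface with function field $E$.

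Under \textbf{H1} the $2n$ eigenvalues are distinct. Let $\epsilon_i$ be the \emph{flip} that exchanges $x_i$ with $y_i$ and fixes the other eigenvalues, and put $\epsilon_S=\prod_{i\in S}\epsilon_i$. The symmetric group $\Sym$ acts by permuting indices.

\begin{lemma}\label{lem:group}
Assume \textup{\textbf{H1}}.
\begin{enumerate}
\item[(a)] The finite branch points of $\mathcal X$ are the zeros of $D$. At a point above a zero $\mu_0$, the function $t=\sqrt{\mu-\mu_0}$ is a local coordinate. The eigenvalues that collide there do so in pairs $\xi(t),\xi(-t)$ with $\frac{d\xi}{dt}(0)\neq0$. The local monodromy $t\mapsto-t$ is either a flip, or a product $(\xi_1\ \xi_2)(\mu-\xi_1\ \ \mu-\xi_2)$ of two disjoint transpositions.
\item[(b)] $\Gal(E/K)=\{\epsilon_S\pi: S\subseteq[n],\ \pi\in\Sym\}$, and every flip is the local monodromy at some point above a zero of $D$.
\end{enumerate}
\end{lemma}

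\begin{proof}
(a) Where $D\ne0$, the eigenvalues are simple and hence holomorphic in $\mu$. At $\mu_0$, exactly one of the two factors of $D$ vanishes, and it vanishes to first order. If this is $h(\mu,0)$, then the $\zeta_i$ stay distinct and one of them has a simple zero. If it is the discriminant, then exactly two of the $\zeta_i$ meet, at a nonzero value, and their squared difference has a simple zero. In both cases the claims follow, since the eigenvalues are $\frac\mu2\pm\sqrt{\zeta_i}$.

(b) Suppose that $h=h_1h_2$ with factors that are monic and of positive degree in $\zeta$. By Gauss's lemma their coefficients are polynomials in $\mu$. Their resultant is nonconstant by \eqref{eq:zeta}, and its square divides $D$. This contradicts \textbf{H1}, so the Galois group is transitive on the $\zeta_i$.

Since $\C$ is simply connected, the group is generated by the local monodromies in (a). Its action on the $\zeta_i$ is therefore transitive and generated by transpositions, so it is the full symmetric group. Any zero of $h(\mu,0)$ supplies a flip. The conjugates of this flip are all the flips, and they are the local monodromies at the conjugate points.
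\end{proof}

Continue to assume \textbf{H1}, and put
\[
P_S=\epsilon_SP,\qquad J_S=\tr P_S,\qquad \Sigma_S=\{x_i:i\notin S\}\cup\{y_j:j\in S\}.
\]
The graph of the symmetric matrix $P_S$ is spanned by the eigenvectors of $H$ for the eigenvalues in $\Sigma_S$.

The $x_i$ are now holomorphic at infinity, so the elements of $E$ are Laurent series in $1/\mu$. This singles out a point $\infty\in\mathcal X$. Choose eigenvectors $u_i\in E^n$ of $A_c$ that are finite and nonzero at $\infty$. Then $U=[u_1\ \cdots\ u_n]$ is invertible at $\infty$. Define
\begin{equation}\label{eq:Gamma}
Z=[z_1\ \cdots\ z_n]=U^{-\top},\qquad M=Z^\top Z,\qquad \Gamma_{ij}=\frac{z_i^\top Gz_j}{\mu-x_i-x_j}.
\end{equation}
By \eqref{eq:H}, eigenvectors of $H$ for $x_i$ and $y_j$ are
\begin{equation}\label{eq:eigvec}
L\col(u_i,0)\qquad\text{and}\qquad L\col(U\Gamma e_j,-z_j),
\end{equation}
where $e_j$ is the $j$th unit vector. For the $n$ vectors belonging to $\Sigma_S$, the upper block has determinant $\det U\det\Gamma_{SS}$. This is nonzero because these vectors span a graph. Evaluating on the upper blocks verifies that
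\begin{equation}\label{eq:PS}
P_S=P-Z_S\Gamma_{SS}^{-1}Z_S^\top,\qquad J_S=J-\tr(\Gamma_{SS}^{-1}M_{SS}).
\end{equation}

The next lemma uses positivity to show that taking the trace merges no branches.

\begin{lemma}\label{lem:stab}
Assume \textup{\textbf{H1}}. The stabilizer of $J$ in $\Gal(E/K)$ is $\Sym$. The $2^n$ conjugates $J_S$ are distinct, and they generate $E$ over $K$.
\end{lemma}

\begin{proof}
The stabilizer contains $\Sym$. The family of sets $S$ with $J_S=J$ is closed under permutations and symmetric differences. If it contains a nonempty set, it therefore contains $[n]$ or all two-element sets. In either case it contains a nonempty $S$ for which $\{a_i:i\in S\}$ is closed under complex conjugation.

Fix such an $S$ and a large real $\mu$. The matrix $Y=U\Gamma U^\top$ solves $\mu Y-A_cY-YA_c^\top=G$, so it is real, and it is positive definite by controllability. Moreover
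\[
P-P_S=Z_S(Z_S^\top YZ_S)^{-1}Z_S^\top .
\]
This expression depends only on the range of $Z_S$, which has a real basis. It is thus positive semi-definite and nonzero, which contradicts $J_S=J$.

So the stabilizer is $\Sym$, and the $J_S$ are distinct. An automorphism that fixes all of them preserves every $\Sigma_S$, and hence is the identity.
\end{proof}

\subsection{Recovering the Hamiltonian spectrum}

Until the proof of Theorem~\ref{thm:main} is complete, $\hat\theta$ denotes an admissible problem with $\hat n\le n$ and $\hat J=J$. No genericity is assumed for $\hat\theta$.

\begin{lemma}\label{lem:spectrum}
If $\theta$ satisfies \textup{\textbf{H1}}, then $\hat n=n$, the problem $\hat\theta$ satisfies \textup{\textbf{H1}}, and $\hat x_i=x_i$ after renumbering.
\end{lemma}

\begin{proof}
The normal extension $\hat E$ of $K$ contains $J$, so it contains $E$ by Lemma~\ref{lem:stab}. Since $[E:K]=2^nn!$, the bound \eqref{eq:degree} for $\hat\theta$ gives $\hat n=n$, $\hat E=E$ and $\hat D\not\equiv0$. The polynomial $\hat D$ vanishes at the $n(n+1)$ finite branch points of $\mathcal X$, and its degree is at most $n(n+1)$. Thus $\hat\theta$ satisfies \textbf{H1}, and Lemmas~\ref{lem:group} and~\ref{lem:stab} apply to it.

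A flip fixes no $J_S$. A local monodromy of the second kind in Lemma~\ref{lem:group}(a) fixes each $J_S$ with $\xi_1,\xi_2\in\Sigma_S$. So the flips are exactly the local monodromies above finite branch points that fix no conjugate of $J$. This description involves $J$ alone, and we may renumber so that $\hat\epsilon_i=\epsilon_i$.

The two copies of $\Sym$ coincide, since each is the stabilizer of $J$. An element of this group permutes the $x_i$, and also the $\hat x_i$, in the way that it permutes the flips by conjugation. Hence every conjugate of $w=x_i-\hat x_i$ has the form $\pm(x_j-\hat x_j)$, and is bounded at $\infty$.

Now $w$ is integral over $\C[\mu]$. The coefficients of its minimal polynomial are therefore bounded polynomials, so $w$ is constant. Since $\epsilon_iw=-w$, we get $w=0$.
\end{proof}

\subsection{Recovering the poles}

The matrices $\hat P_S$ might have poles that cancel in the trace. We exclude this by counting: the total number of poles is fixed by $h$, and the poles that $J$ forces already use up this number.

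For $x\in\C^k$ and $b=(b_1,\dots,b_k)\in(\C^m)^k$, expand in powers of $1/\mu$:
\begin{equation}\label{eq:phi}
\det\left[\frac{b_i^\top b_j}{\mu-x_i-x_j}\right]_{i,j=1}^k=\mu^{-\nu_k}\big(\varphi_k(x,b)+O(1/\mu)\big).
\end{equation}
Here $\varphi_k$ is the first coefficient that is not the zero polynomial, and the error is locally uniform in $(x,b)$. Such a coefficient exists, because equal real unit vectors $b_i$ give a Cauchy determinant. Both $\nu_k$ and $\varphi_k$ depend only on $k$ and $m$.

The vectors $z_i(\infty)$ are eigenvectors of $A^\top$. With $b_i=B^\top z_i(\infty)$, the remaining hypotheses are:
\begin{enumerate}
\item[\textbf{H2}] $b_i^\top b_j\neq0$ for all $i,j$; $\varphi_{|S|}\big((a_i)_{i\in S},(b_i)_{i\in S}\big)\ne0$ for all $S\ne\emptyset$; and the nonzero eigenvalues of $G$ are simple.
\item[\textbf{H3}] For no $\mu\in\C$ does an $H(\mu)$-invariant Lagrangian subspace contain a vector $\col(0,\eta)\ne0$ with $\eta^\top\eta=0$.
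\item[\textbf{H4}] If $|S|>m$, then $J_S/\mu$ is unbounded at $\infty$.
\end{enumerate}

For $v\in\mathcal X$, let $\ord_v$ be the order of vanishing at $v$; for a vector it is the least order of an entry. Let $\delta_v(S)\ge0$ be the largest order of a pole at $v$ among all minors of $P_S$, the empty minor being $1$.

Choose an eigenvector $f_\xi\in E^{2n}$ for each eigenvalue $\xi$ of $H$. Let $\tau_S$ be the determinant of the upper block of the matrix whose $i$th column is $f_{x_i}$ for $i\notin S$ and $f_{y_i}$ for $i\in S$.

\begin{lemma}\label{lem:count}
Assume \textup{\textbf{H1}}. There are integers $c_v(\Sigma_S)$, determined by the eigenvalues of $H$, such that
\begin{equation}\label{eq:tau}
\ord_v\tau_S=\delta_v(S)+c_v(\Sigma_S)+\sum_{\xi\in\Sigma_S}\ord_vf_\xi .
\end{equation}
The sum $\sum_v\delta_v(S)$ is also determined by the eigenvalues. Moreover, $\delta_\infty(S)=\ord_\infty\det\Gamma_{SS}$.
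\end{lemma}

\begin{proof}
For any set $\Sigma$ of eigenvalues, put
\[
c_v(\Sigma)=\ord_v\bigwedge_{\xi\in\Sigma}f_\xi-\sum_{\xi\in\Sigma}\ord_vf_\xi .
\]
This number is unchanged when the eigenvectors are rescaled, even by functions defined only near $v$. The coordinates of $\bigwedge_{\xi\in\Sigma_S}f_\xi$ are $\pm\tau_S$ times the minors of $P_S$, which gives \eqref{eq:tau}.

We compute $c_v$. At $\infty$, the vectors \eqref{eq:eigvec} tend to the independent vectors $\col(u_i(\infty),0)$ and $\col(0,-z_j(\infty))$. Thus $c_\infty=0$, and \eqref{eq:tau} gives the formula for $\delta_\infty(S)$. By Galois conjugation, $c_v=0$ at every point above $\mu=\infty$. Also $c_v=0$ at finite points where the eigenvalues are distinct.

At a point above a zero $\mu_0$ of $D$, take a colliding pair $\xi(\pm t)$. Choose eigenvectors $f(\pm t)$, with $f$ holomorphic and $f(0)\neq0$. Differentiating $H(\mu_0+t^2)f(t)=\xi(t)f(t)$ gives
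\[
\big(H(\mu_0)-\xi(0)I\big)f'(0)=\xi'(0)f(0)\ne0 .
\]
So $f(0)$ and $f'(0)$ form a basis of the generalized eigenspace of $\xi(0)$, and
\[
f(t)\wedge f(-t)=-2t\,f(0)\wedge f'(0)+O(t^2).
\]
Distinct generalized eigenspaces are independent. Hence $c_v(\Sigma)$ is the number of colliding pairs contained in $\Sigma$, which depends only on the eigenvalues.

The orders of a nonzero function on $\mathcal X$ sum to zero. Therefore $\kappa=\sum_v\ord_vf_\xi$ does not depend on the scaling of $f_\xi$. By Galois conjugation it does not depend on $\xi$ either. When $\Sigma$ consists of all $2n$ eigenvalues, the wedge product is a single function, so $2n\kappa=-\sum_vc_v(\Sigma)$. Summing \eqref{eq:tau} over $v$ now gives $\sum_v\delta_v(S)=-n\kappa-\sum_vc_v(\Sigma_S)$.
\end{proof}

\begin{lemma}\label{lem:poles}
If $\theta$ satisfies \textup{\textbf{H1}--\textbf{H4}}, then $\hat\delta_v(S)=\delta_v(S)$ for all $v$ and $S$.
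\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:spectrum} and~\ref{lem:count}, the two sides have the same sum over $v$. It suffices to prove that $\hat\delta_v(S)\ge\delta_v(S)$.

\emph{Step 1: $v$ lies above a finite value $\mu_0$.} Near $v$, choose a holomorphic basis $\col(Y_1,Y_2)$ of the graph of $P_S$ that has full rank at $v$. Then
\[
P_S=\frac{Y_2\adj Y_1}{\det Y_1},\qquad \delta_v(S)=\ord_v\det Y_1 .
\]
We may assume that $Y_1(v)$ is singular. By continuity, the range of $\col(Y_1,Y_2)(v)$ is Lagrangian and $H(\mu_0)$-invariant. Every two-dimensional subspace of $\C^n$ contains some $\eta\ne0$ with $\eta^\top\eta=0$. So by \textbf{H3}, the kernel of $Y_1(v)$ is a line, and $Y_2(v)$ maps it onto a line $\C\eta$ with $\eta^\top\eta\neq0$.

The matrix $(Y_2\adj Y_1)(v)$ is then symmetric with range $\C\eta$. It is a nonzero multiple of $\eta\eta^\top$, and its trace is nonzero. Thus $J_S$ has a pole of order $\delta_v(S)$. Since $J_S=\tr\hat P_S$, some entry of $\hat P_S$ has a pole of at least this order.

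\emph{Step 2: the rank $r$ of $\hat G$ is at most $m$.} At $\infty$, the matrix $\mu\hat\Gamma$ tends to $\hat Z(\infty)^\top\hat G\hat Z(\infty)$. This limit is symmetric of rank $r$, so it has a nonsingular principal submatrix indexed by a set $S$ with $|S|=r$. By \eqref{eq:PS}, $J_S=\hat J_S=O(\mu)$. Hence $r\le m$ by \textbf{H4}.

\emph{Step 3: $v$ lies above $\mu=\infty$.} The Galois group permutes these points transitively, and it permutes the $P_S$ and the $\hat P_S$ in the same way. So it suffices to treat $v=\infty$ and all $S$. The case $S=\emptyset$ is trivial. By Step 2 we can write $\hat G=B_1B_1^\top$ with $B_1\in\R^{n\times m}$. Substitute the bounded functions $x_i$ and $B_1^\top\hat z_i$ into \eqref{eq:phi}, and do the same with $x_i$ and $B^\top z_i$. By \textbf{H2},
\[
\ord_\infty\det\hat\Gamma_{SS}\ \ge\ \nu_{|S|}\ =\ \ord_\infty\det\Gamma_{SS}.
\]
The last statement of Lemma~\ref{lem:count} completes the proof.
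\end{proof}

\subsection{Recovering the coefficients}

\begin{lemma}\label{lem:gram}
Let $\theta$ satisfy \textup{\textbf{H1}--\textbf{H4}}. After the columns of $\hat U$ are rescaled by germs that are holomorphic and nonzero at $\infty$, we have $\hat\Gamma=\Gamma$ and $\hat M=M$.
\end{lemma}

\begin{proof}
\emph{Step 1: principal minors.} Choose $f_{x_1}$ and $\hat f_{x_1}$ with entries in $K(x_1)$, and take their Galois conjugates as the other eigenvectors. Put $r_S=\hat\tau_S/\tau_S$. The flip $\epsilon_i$ exchanges $r_S$ and $r_{S\cup\{i\}}$ whenever $i\notin S$.

Fix $j\notin S$ and let $w=r_{S\cup\{j\}}/r_S$. By \eqref{eq:tau} and Lemma~\ref{lem:poles},
\begin{equation}\label{eq:ordw}
\ord_vw=\ord_v\hat f_{y_j}-\ord_vf_{y_j}-\ord_v\hat f_{x_j}+\ord_vf_{x_j}.
\end{equation}
The right side does not depend on $S$. For $i\neq j$, the functions $w$ and $\epsilon_iw$ therefore have the same zeros and poles, so $\epsilon_iw=cw$ with $c\in\C$.

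By Lemma~\ref{lem:group}, there is a point $v$ at which $\epsilon_i$ acts as $t\mapsto-t$. Comparing leading terms there gives $c=(-1)^{\ord_vw}$. The four vectors in \eqref{eq:ordw} are fixed by $\epsilon_i$, so they are even in $t$ and have even orders. Hence $c=1$.

Thus $w=w_j$ does not depend on $S$, and $r_S=r_\emptyset\prod_{j\in S}w_j$. A product formula of this shape survives any rescaling of the eigenvectors. For the eigenvectors \eqref{eq:eigvec} it reads
\[
\det\hat\Gamma_{SS}=\det\Gamma_{SS}\prod_{j\in S}\rho_j,\qquad \rho_j=\hat\Gamma_{jj}/\Gamma_{jj}.
\]
Since $\hat\delta_\infty(\{j\})=\delta_\infty(\{j\})$, each $\rho_j$ is holomorphic and nonzero at $\infty$, and has a square root there. Replace $\hat u_j$ by $\sqrt{\rho_j}\,\hat u_j$. Then $\hat\Gamma$ and $\Gamma$ have the same principal minors, and \eqref{eq:PS} remains valid.

\emph{Step 2: entries.} The minors of sizes one, two and three give, for distinct $i,j,k$,
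\[
\hat\Gamma_{ii}=\Gamma_{ii},\qquad \hat\Gamma_{ij}^2=\Gamma_{ij}^2,\qquad
\hat\Gamma_{ij}\hat\Gamma_{jk}\hat\Gamma_{ki}=\Gamma_{ij}\Gamma_{jk}\Gamma_{ki}.
\]
By \textbf{H2}, no entry of $\Gamma$ vanishes identically. Change the signs of the $\hat u_j$, $j\ge2$, so that $\hat\Gamma_{1j}=\Gamma_{1j}$. The triple products with $i=1$ then give $\hat\Gamma=\Gamma$.

Finally, $\hat J_S=J_S$ and \eqref{eq:PS} give $\tr\big(\Gamma_{SS}^{-1}(\hat M-M)_{SS}\big)=0$. Taking $S=\{i\}$ yields $\hat M_{ii}=M_{ii}$. Taking $S=\{i,j\}$ then yields $\Gamma_{ij}(\hat M_{ij}-M_{ij})=0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Let $\theta$ satisfy \textbf{H1}--\textbf{H4}, normalize $\hat U$ as in Lemma~\ref{lem:gram}, and put $V(\mu)=\hat ZZ^{-1}$. This matrix is holomorphic at $\infty$. From $\hat M=M$ we get $V^\top V=I$, and hence $\hat U=VU$. From $\hat x_i=x_i$ and $\hat\Gamma=\Gamma$ we get
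\[
\hat A-\hat G\hat P=V(A-GP)V^\top,\qquad \hat G=VGV^\top .
\]
Let $V_0=V(\infty)$. Since $P$ and $\hat P$ vanish at $\infty$, we have $\hat A=V_0AV_0^\top$ and $\hat G=V_0GV_0^\top$.

It remains to identify $\hat Q$. Put $\Omega=V_0^\top V$, $\tilde P=V_0^\top\hat PV_0$ and $\tilde Q=V_0^\top\hat QV_0$. Then $\Omega^\top\Omega=I$, $\Omega(\infty)=I$, and
\begin{equation}\label{eq:Omega}
\Omega G=G\Omega,\qquad (A-G\tilde P)\Omega=\Omega(A-GP).
\end{equation}
The nonzero eigenvalues of $G$ are simple, so $\Omega$ multiplies each corresponding real eigenvector by $\pm1$. The sign is $+$ because $\Omega(\infty)=I$. Thus $\Omega G=G\Omega=G$.

Suppose that $\Omega w=w$. By \eqref{eq:Omega}, the vector $(I-\Omega)Aw$ lies in $\ran G$. It also lies in $\ker G$. Since $G$ is real symmetric, this vector is zero. So $\ker(I-\Omega)$ is $A$-invariant and contains $\ran G$, and controllability gives $\Omega=I$.

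Now \eqref{eq:Omega} reads $G\tilde P=GP$, which implies $\tilde PG\tilde P=PGP$. Subtracting the Riccati equations for $\tilde P$ and $P$ leaves a Lyapunov equation. For large real $\mu$ it gives
\[
\tilde P-P=\int_0^\infty e^{-\mu t}e^{A^\top t}(\tilde Q-Q)e^{At}\,dt .
\]
Multiply on the left by $G$. Uniqueness of the Laplace transform shows that $Ge^{A^\top t}(\tilde Q-Q)=0$ for all $t\ge0$. By controllability, $\tilde Q=Q$.

The complex orthogonal matrix $V_0$ therefore carries $(A,G,Q)$ to $(\hat A,\hat G,\hat Q)$. By Lemma~\ref{lem:real} a real orthogonal matrix does the same. Hence $\theta$ is audible.

By Lemma~\ref{lem:generic}, the problems that are not audible form a null set. The relation $J(\mu)=c$ is semialgebraic in $(\theta,\mu,c)$, and competing problems may be taken with $\hat m=\hat p=\hat n$. By the Tarski--Seidenberg theorem this null set is semialgebraic, so it lies in a proper algebraic set. \qed

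\begin{remark}
Among admissible single-input problems with at most $n$ states, \textbf{H1} alone guarantees uniqueness. Indeed, \textbf{H4} was used only to bound the rank of $\hat G$. For $m=1$, hypothesis \textbf{H2} follows from controllability and the Cauchy determinant formula. For \textbf{H3}, consider the vectors $\eta$ with $\col(0,\eta)$ in a given invariant Lagrangian subspace. They satisfy $\eta^\top G\eta=0$, hence $B^\top\eta=0$. They therefore form an $A^\top$-invariant subspace of $\ker B^\top$, which is zero by controllability.
\end{remark}

\subsection{Finitely many values of the curve}

The number of parameters of a problem of size $(n,m,p)$, modulo equivalence, is
\[
d=\binom{n+1}{2}+n(m+p)-\binom m2-\binom p2 .
\]

\begin{corollary}\label{cor:samples}
Let $1\le m,p\le n$, and consider admissible problems of size $(n,m,p)$.
\begin{enumerate}
\item[(a)] Let $\theta$ be audible. For almost every $(\alpha_0,\dots,\alpha_d)\in(0,\infty)^{d+1}$, the values $\lambda(\alpha_0),\dots,\lambda(\alpha_d)$ determine $\theta$ up to equivalence.
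\item[(b)] Fix any $d-1$ values of $\alpha$. Almost every problem shares its Perron eigenvalues at these values with infinitely many inequivalent problems.
\end{enumerate}
\end{corollary}

\begin{proof}
By orthogonal changes of the state, input and output coordinates, we can make $A+A^\top$ diagonal and $B$, $C^\top$ lower trapezoidal. Such problems form a linear space $\mathcal V$ of dimension $d$.

(a) Let $\hat\theta\in\mathcal V$ be admissible and not equivalent to $\theta$. The set where $\hat\lambda=\lambda$ is semialgebraic and contains no open interval, so it is finite. Consider the tuples $(\hat\theta,\alpha_0,\dots,\alpha_d)$ with $\hat\theta$ of this kind and $\hat\lambda(\alpha_k)=\lambda(\alpha_k)$ for all $k$. They form a semialgebraic set of dimension at most $d$, and its projection to $\R^{d+1}$ is null.

(b) Let $\mathcal V_0\subset\mathcal V$ consist of the admissible problems in which $A$ has distinct diagonal entries and $B$, $C$ have nonzero diagonal entries. Each equivalence class meets $\mathcal V_0$ in a finite set. The $d-1$ eigenvalues define a semialgebraic map $\mathcal V_0\to\R^{d-1}$. The union of its finite fibers has dimension at most $d-1$, as does $\mathcal V\setminus\mathcal V_0$. The three orthogonal groups have total dimension $n^2+nm+np-d$, so they sweep these two sets into a null set of problems.
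\end{proof}

\section{Conclusion}

The Perron curve was introduced as a device for proving that a solution exists. For a generic continuous-time Riccati equation it is a complete orthogonal invariant among admissible problems with no more states. For a generic Lyapunov equation with $n\ge2$ it is not. Our results concern exact data. The proof uses analytic continuation and gives no estimate under noise. We have not treated discrete time, nor classified the exceptional problems.

\section*{Appendix}

\begin{lemma}\label{lem:generic}
Let $1\le m,p\le n$. Almost every problem of size $(n,m,p)$ is admissible and satisfies \textup{\textbf{H1}--\textbf{H4}}.
\end{lemma}

\begin{proof}
Admissibility is well known to be generic. We take the hypotheses in turn.

\textbf{H1.} This is the nonvanishing of a polynomial in the data, so one example suffices. Take real $a_i$ such that the sums $a_i+a_j$, $i\le j$, are distinct. Take a minimal realization of $\sqrt\varepsilon/\prod_i(s-a_i)$, and pad $B$ and $C$ with zeros. A Schur complement gives
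\[
(-1)^nh(\mu,\zeta)=\Pi(\mu,\zeta)+\varepsilon,\qquad \Pi(\mu,\zeta)=\prod_i\big((\tfrac\mu2-a_i)^2-\zeta\big).
\]
For small $\varepsilon>0$, the polynomial $h(\mu,0)$ has two distinct zeros near each $2a_i$.

At $\mu=a_i+a_j$ with $i<j$, exactly two roots of $\Pi(\mu,\cdot)$ meet, and their difference has a simple zero. The nearby critical value of $\Pi(\mu,\cdot)$ is therefore holomorphic in $\mu$, with a zero of order exactly two. It equals $-\varepsilon$ at two distinct nearby points, and these are zeros of the discriminant of $h$. Altogether $D$ has $n(n+1)$ distinct zeros. Its degree is $n(n+1)$, since the $a_i$ are distinct.

\textbf{H2.} Near a real pair $(A,B)$ with distinct $a_i$, the quantities $a_i$ and $b_i$ can be chosen holomorphic in $(A,B)$. As $(A,B)$ ranges over a complex neighborhood, they cover an open subset of $\C^{n+nm}$. A nonzero polynomial in them is thus a nonzero holomorphic function of $(A,B)$, and its real zeros form a null set. The condition on $G$ holds when the characteristic polynomial of $B^\top B$ has nonzero discriminant.

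\textbf{H3.} We count dimensions over $\C$. Put $A_0=A-\frac\mu2I$. A Lagrangian subspace $\Lambda$ is $H(\mu)$-invariant if and only if
\begin{equation}\label{eq:inv}
2\eta^\top A_0u-\eta^\top G\eta+u^\top Qu=0\qquad\text{for all }\col(u,\eta)\in\Lambda .
\end{equation}
The group $GL_n(\C)$ acts on Lagrangian subspaces by $\col(u,\eta)\mapsto\col(Tu,T^{-\top}\eta)$. Such a subspace is specified by its projection to the $u$-space, together with a symmetric bilinear form on that projection. The orbits are classified by the dimension of the projection and the rank of the form, so there are finitely many.

Fix an orbit $\mathcal N$ and $\Lambda\in\mathcal N$. The linear map that sends $A_0$ to the quadratic form $\eta^\top A_0u$ on $\Lambda$ has as its kernel the Lie algebra of the stabilizer of $\Lambda$. Its rank is therefore $\dim\mathcal N$. For given $\Lambda$, $B$ and $C$, the solutions $A_0$ of \eqref{eq:inv} form the empty set or an affine space of codimension $\dim\mathcal N$.

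Let $\eta_1,\dots,\eta_r$ be a basis of $\{\eta:\col(0,\eta)\in\Lambda\}$. Condition \eqref{eq:inv} forces $(B^\top\eta_k)^\top(B^\top\eta_k)=0$ for each $k$, which confines $B$ to a set of codimension $r$. A violation of \textbf{H3} requires $r\ge2$, or else $r=1$ and $\eta_1^\top\eta_1=0$. In the second case $\Lambda$ lies in a proper closed subset of the irreducible variety $\mathcal N$.

In both cases, as $\Lambda$ varies, the violating triples $(A_0,B,C)$ fill a set of codimension at least two. Allowing the shift by $\mu$ leaves codimension at least one. The real points of such a set form a null set.

\textbf{H4.} Let $\theta$ be admissible and satisfy \textbf{H1}, and let $|S|>m$. The limit of $\mu\Gamma_{SS}$ at $\infty$ has rank at most $m$, so $\Gamma_{SS}^{-1}/\mu$ is unbounded. By \eqref{eq:PS}, $\Gamma_{SS}^{-1}=U_S^\top(P-P_S)U_S$. Hence $P_S/\mu$ is unbounded. Let $R_S\ne0$ be the leading Laurent coefficient of $P_S$; it is symmetric.

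Replacing $\theta$ by $(T^{-1}AT,T^{-1}B,CT)$ preserves admissibility and \textbf{H1}, and replaces $R_S$ by $T^\top R_ST$. The function $\tr(T^\top R_ST)$ is a nonzero polynomial in the real matrix $T$. So \textbf{H4} holds after almost every such change of coordinates. By Fubini's theorem, one invertible $T$ works for almost every $\theta$. This $T$ acts as an invertible linear map on the space of problems, so \textbf{H4} holds almost everywhere.
\end{proof}

The last lemma is standard; we include its short proof.

\begin{lemma}\label{lem:real}
Let $X_k$ and $\hat X_k$ be real matrices with $\hat X_k=V_0X_kV_0^\top$ for all $k$, where $V_0$ is complex and $V_0^\top V_0=I$. Then the same relations hold with a real orthogonal matrix.
\end{lemma}

\begin{proof}
The linear relations $NX_k=\hat X_kN$ and $NX_k^\top=\hat X_k^\top N$ hold for $N=V_0$. They therefore hold for $N=\operatorname{Re}V_0+t\operatorname{Im}V_0$ and every $t$. The determinant of this matrix is a polynomial in $t$ that is nonzero at $t=\sqrt{-1}$, so $N$ is invertible for some real $t$. Then $N^\top N$ commutes with every $X_k$, and $N(N^\top N)^{-1/2}$ is the required matrix.
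\end{proof}

\end{document}
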